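\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\overline{\mathbb B}}
\newcommand{\K}{\mathcal K}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\bp}{\bar p}
\newcommand{\gph}{\operatorname{gph}}
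\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Uniform H\"older subregularity and integrable Aubin rates\\ of implicit multifunctions\\ with convex or H\"older subsmooth values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite dimensional inclusions $0\in g(p,x)+\Psi(x)$, where $\Psi$ has closed semialgebraic graph, which are subregular of order $\theta<1$ uniformly in $p$. The solution sets are assumed uniformly subsmooth of order $\ka\in]0,1]$; convex sets have this property with $\ka=1$. If $g$ is of class $C^\infty$, we prove that the solution mapping satisfies the linear Aubin estimate with a rate that depends on the parameter, is common to all nearby solutions, and can be taken in $L^r$ for any $r<\bar r:=1+\frac{\ka}{1+\ka}\frac{\theta}{1-\theta}$. If $g$ is a locally Lipschitz semialgebraic function of $x$ and of finitely many coefficients of class $C^s$ in $p$, with $s>\bar r/(\bar r-1)$, the rate can be taken in weak $L^{\bar r}$. For rational $\theta$ and $\ka$, both thresholds are optimal. Without an assumption on the solution sets, the estimate can fail on every set of parameters of positive measure. As a consequence, the feasible and optimal sets of a convex polynomial program with nonempty bounded feasible sets move absolutely continuously in the Hausdorff distance along every $C^\infty$ path of right-hand sides, with no constraint qualification.
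\end{abstract}

\section{Introduction}\label{S1}

Constraint systems, optimality conditions and variational inequalities involving a parameter can all be written as inclusions $0\in F(p,x)$. The basic stability question is how fast the \emph{implicit multifunction}
\begin{equation}\label{G}
G(p):=\{x\in\R^n\mid 0\in F(p,x)\}
\end{equation}
can move. Throughout the paper, $P\subset\R^k$ is a closed cube, $F:P\times\R^n\rightrightarrows\R^m$, and $\bx\in G(\bp)$. The standard tool is the following property.

\begin{definition}\label{D1}
Let $\theta\in]0,1]$. The mapping $F$ is \emph{uniformly subregular of order $\theta$} at $(\bp,\bx)$ if there exist $\al>0$ and $\de>0$ such that
\begin{equation}\label{sub}
\al\, d(x,G(p))\le d(0,F(p,x))^\theta
\end{equation}
for all $p\in P\cap B_\de(\bp)$ and $x\in B_\de(\bx)$.
\end{definition}

For $\theta=1$, the property goes back to Robinson \cite{Rob76}. Cuong and Kruger \cite{CuoKru21} arranged its primal and dual sufficient conditions into a hierarchy; see also \cite{Iof17,GfrMor17,GfrOut16}. If $F$ depends on $p$ in a Lipschitz way, it implies the Aubin property of $G$: there is a constant $l$ such that $d(x,G(p))\le l\|p-p'\|$ for all $p,p'$ near $\bp$ and $x\in G(p')$ near $\bx$; cf.\ \cite[Section~5.3]{CuoKru21}.

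Degenerate problems often satisfy \eqref{sub} only with $\theta<1$. The same argument then yields a H\"older estimate for $G$; see \cite{ChuKim16,WanHu26} for results of this type. A H\"older estimate leaves open the possibility that $G$ has infinite speed at every parameter. We ask whether a \emph{linear} estimate survives when the rate is allowed to depend on the parameter.

\begin{definition}\label{D2}
Let $Q\subset P$ be a closed cube which is a neighbourhood of $\bp$ relative to $P$. A measurable function $l:Q\to[0,+\infty]$ is an \emph{Aubin rate} of $G$ at $(\bp,\bx)$ if there exists a $\rho>0$ such that
\begin{equation}\label{aub}
d(x,G(p))\le\big(l(p)+l(p')\big)\|p-p'\|
\end{equation}
for all distinct $p,p'\in Q$ and all $x\in G(p')\cap B_\rho(\bx)$. We say that $G$ \emph{has an Aubin rate in $L^r$} if this holds with some $Q$ and some $l\in L^r(Q)$, and similarly for the weak space $L^r_w$.
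\end{definition}

The conventional Aubin property corresponds to $r=\infty$. A rate in $L^r_w$ gives the conventional estimate, with constant $2\la$, outside a set of parameters of measure $O(\la^{-r})$. The form of \eqref{aub} is borrowed from Haj{\l}asz's description of Sobolev functions \cite{Haj96}.

\begin{remark}\label{R1}
One cannot ask for the conventional Aubin property around almost every parameter. The mapping $F(p,x):=x^3-c(p)$ is uniformly subregular of order $1/3$. A $C^\infty$ function $c$ can have simple zeros accumulating at every point of a Cantor set of positive measure, and then $G=c^{1/3}$ is not Lipschitz near any point of this set. In particular, Sard type theorems such as \cite{Iof07} do not answer our question: a given family of problems can stay among the critical ones.
\end{remark}

The answer depends on the geometry of the solution sets.

\begin{definition}\label{D3}
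Let $\ka\in]0,1]$. The values of $G$ are \emph{uniformly subsmooth of order $\ka$} at $(\bp,\bx)$ if there exist $R\ge0$ and $\de>0$ such that
\begin{equation}\label{ss}
\ang{v,x-u}\le R\|x-u\|^{1+\ka}
\end{equation}
for all $p\in P\cap B_\de(\bp)$, all $x,u\in G(p)\cap B_\de(\bx)$, and all Fr\'echet normals $v$ to $G(p)$ at $u$ with $\|v\|\le1$.
\end{definition}

This is a H\"older version of subsmoothness \cite{AusDanThi05}. For $\ka=1$, it is prox-regularity \cite{PolRocThi00} with constants independent of $p$. Convex sets satisfy \eqref{ss} with $R=0$. Thus, the property holds with $\ka=1$ for convex constraint systems, solution sets of convex programs, and maximal monotone inclusions.

We consider mappings of the form
\begin{equation}\label{F}
F(p,x)=g(p,x)+\Psi(x),
\end{equation}
where $g$ is single-valued and $\Psi:\R^n\rightrightarrows\R^m$. A constant $\Psi$ gives a constraint system, and a normal cone mapping gives a variational inequality. For $\theta\in]0,1[$ and $\ka\in]0,1]$, set
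\begin{equation}\label{exp}
\om:=\frac{\ka}{1+\ka},\qquad
\bar r:=1+\frac{\om\theta}{1-\theta},\qquad
\bar s:=1+\frac{1-\theta}{\om\theta}.
\end{equation}
Note that $1/\bar r+1/\bar s=1$. The next theorem is our main result.

\begin{theorem}\label{T1}
Let $F$ be given by \eqref{F}, where $\gph\Psi$ is closed and semialgebraic. Suppose that, at $(\bp,\bx)$, the mapping $F$ is uniformly subregular of order $\theta\in]0,1[$, and the values of $G$ are uniformly subsmooth of order $\ka\in]0,1]$.
\begin{enumerate}
\item If $g$ is of class $C^\infty$, then, for every $r\in[1,\bar r[$, $G$ has an Aubin rate in $L^r$ at $(\bp,\bx)$.
\item If $g(p,x)=g_0(c(p),x)$, where $g_0:\R^q\times\R^n\to\R^m$ is locally Lipschitz and semialgebraic, and $c:P\to\R^q$ is of class $C^s$ with $s>\bar s$, then $G$ has an Aubin rate in $L^{\bar r}_w$ at $(\bp,\bx)$.
\end{enumerate}
If $k=1$, then in both cases the rate can be chosen so that \eqref{aub} holds also with $\big|\int_p^{p'}l(t)\,dt\big|$ as its right-hand side.
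\end{theorem}

Part (ii) applies, in particular, when $g$ is a polynomial in $x$ with coefficients of class $C^s$ in $p$. For convex values, the thresholds are
\[
\bar r=\frac{2-\theta}{2-2\theta},\qquad \bar s=\frac2\theta-1.
\]
For instance, $\theta=1/2$ gives $\bar r=3/2$ and $\bar s=3$. As $\theta\uparrow1$, we have $\bar r\to\infty$ and $\bar s\to1$, in agreement with the linear theory. The thresholds cannot be moved, and the geometric assumption cannot be dropped.

\begin{theorem}\label{T2}
In each of the following assertions, $F$ has the form \eqref{F} with $k=1$, and $\Psi$ is constant with a closed semialgebraic value.
\begin{enumerate}
\item Let $\theta\in]0,1[$ and $\ka\in]0,1]$ be rational, and $r>\bar r$. There is an $F$ with linear $g$ which satisfies all assumptions of Theorem~\ref{T1}, and for which $G$ has no Aubin rate in $L^r$.
\item Let $\theta$ and $\ka$ be as in {\rm(i)}, and $s\in]1,\bar s[$. There is an $F$ with $c$ of class $C^s$ which satisfies all assumptions of Theorem~\ref{T1}{\rm(ii)} except $s>\bar s$, and for which $G$ has no Aubin rate in $L^1$.
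\item There is an $F$ with $g$ of class $C^\infty$ which is uniformly subregular of every order $\theta\in]0,1[$, and for which every Aubin rate of $G$ is infinite almost everywhere.
\end{enumerate}
If $\ka=1$, the values of $G$ in {\rm(i)} and {\rm(ii)} are convex.
\end{theorem}

Two lines of earlier work are closest to these results. Ghisi and Gobbino \cite{GhiGob13} and Parusi\'nski and Rainer \cite{ParRai18} found the optimal Sobolev regularity of, respectively, radicals of smooth functions and continuous roots of monic polynomials with smooth coefficients; see also the survey \cite{ParRai23}. For degree $d$, the H\"older order is $\theta=1/d$ and the integrability threshold is $1/(1-\theta)$. These theorems follow finitely many solutions. In \eqref{aub}, one rate has to serve a continuum of solutions, and the fastest of them changes with the parameter. Theorem~\ref{T2} shows that this matters: the threshold is strictly smaller than $1/(1-\theta)$ even for convex sets, and for general sets there is no integrability at all.

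Daniilidis and Drusvyatskiy \cite{DanDru17}, extending the talweg method of Kurdyka \cite{Kur98}, obtained an integrable bound, on bounded sets, for the coderivative of a definable multifunction of one real variable. They need no assumption like \eqref{ss}, but the dependence on the parameter has to be definable, which excludes oscillating smooth data. To our knowledge, no linear estimate for whole solution sets was previously available under the assumptions of Theorem~\ref{T1}.

The proof compares the distances travelled by $G$ on successive dyadic grids. Refining the grid increases this distance substantially only if the place where the displacement is largest moves (Lemma~\ref{L3.1}). The path of this place is a discrete analogue of the talweg, and we bound its movement using real algebraic geometry. Replacing smooth data by polynomials for such a purpose is an idea of Yomdin \cite{Yom83}.

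Section~\ref{S2} collects the known facts we use. In Section~\ref{S3}, integrability of the rate is reduced to a counting estimate, which is established in Section~\ref{S4}. Section~\ref{S5} contains the proofs of both theorems and applications to convex problems in which no regularity has to be assumed.

\section{Preliminaries}\label{S2}

All norms are Euclidean. We write $B_\de(x)$ for an open ball, $\cB$ for the closed unit ball, $d_H$ for the Hausdorff distance, $|E|$ for the Lebesgue measure of $E$, and $[a]_+:=\max\{a,0\}$. By convention, $d(x,\emptyset)=+\infty$. Cubes have edges parallel to the coordinate axes. A measurable function $l$ belongs to $L^r_w$ if $\sup_{\la>0}\la^r|\{|l|>\la\}|<\infty$. On a cube, $L^r_w\subset L^{r'}$ whenever $1\le r'<r$.

Given an $s>1$, let $j$ be the largest integer smaller than $s$. A mapping on a cube is \emph{of class $C^s$} if it is $j$ times continuously differentiable and its derivatives of order $j$ are H\"older continuous with exponent $s-j$. The letter $C$ denotes positive constants which can change from line to line.

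A set or mapping is called \emph{definable} if it is first order definable, with real parameters, in the real field with the exponential function. This structure is o-minimal \cite{Wil96}. It contains all semialgebraic sets and all real power functions, which is our only reason for using it. A \emph{definable family} is the family of fibres of a definable subset of a product space.

The first tool is the quasi-convex decomposition theorem of Kurdyka and Parusi\'nski in its version with parameters \cite[Section~1]{KurPar06}.

\begin{lemma}\label{KP}
For every definable family of subsets of a Euclidean space, there is a $\Lambda\ge1$ such that each member $\Omega$ of the family is a union of at most $\Lambda$ sets with the following property: any two points $y,y'$ of the same set are joined in $\Omega$ by a continuous arc of length at most $\Lambda\|y-y'\|$.
\end{lemma}

The second one follows from the complexity bounds for quantifier elimination \cite[Chapter~14]{BasPolRoy06}.

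\begin{lemma}\label{QE}
Consider first order formulas over $\R$ with one free variable and a fixed number of quantifiers and atoms, the atoms being sign conditions on real polynomials of degree at most $D$, where $D\ge2$. There is a number $A_0$, independent of $D$ and of the polynomials, such that the subset of $\R$ defined by any such formula has at most $D^{A_0}$ connected components.
\end{lemma}

We also need Jackson's approximation theorem; cf.\ \cite{BagBosLev02}.

\begin{lemma}\label{Jac}
Let $g$ be of class $C^\infty$ on a closed box, and $j\in\mathbb N$. There is a $C_j>0$ such that, for every $D\in\mathbb N$, some polynomial mapping $g_D$ of degree at most $D$ satisfies $\|g-g_D\|\le C_jD^{-j}$ on this box.
\end{lemma}

Let $\mathcal M\psi$ be the Hardy--Littlewood maximal function of a nonnegative function $\psi\in L^1(Q)$, extended by zero outside the cube $Q\subset\R^k$. Recall that $\mathcal M\psi\ge\psi$ almost everywhere, and $\mathcal M$ maps $L^r_w$ into itself when $r>1$. The next inequality is standard \cite{BojHaj93,Haj96}. It holds at all Lebesgue points relative to $Q$, hence everywhere for a continuous function.

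\begin{lemma}\label{Haj}
There is a $C\ge1$, depending only on $k$, such that every continuous function $u$ on $Q$ of class $W^{1,1}$ with $\|\nabla u\|\le\psi$ almost everywhere satisfies
\[
|u(p)-u(p')|\le C\big(\mathcal M\psi(p)+\mathcal M\psi(p')\big)\|p-p'\|
\]
for all distinct $p,p'\in Q$.
\end{lemma}

\section{Marginal Functions of Moving Sets}\label{S3}

In this and the next section, $\theta\in]0,1[$ and $\ka\in]0,1]$ are fixed, $X\subset\R^n$ and $\Xi\subset\R^{n'}$ are nonempty compact semialgebraic sets, and $\Phi:X\times\Xi\to\R$ is a continuous function such that, for some $L>0$,
\begin{equation}\label{cross}
\Phi(x,\xi)+\Phi(x',\xi')-\Phi(x,\xi')-\Phi(x',\xi)\le L\|x-x'\|\,\|\xi-\xi'\|^\ka
\end{equation}
for all $x,x'\in X$ and $\xi,\xi'\in\Xi$. When $X$ is convex, this holds if $\nabla_x\Phi(x,\cdot)$ is $\ka$-H\"older uniformly in $x$, as is seen by integrating along $[x,x']$.

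Let $\K$ be the collection of all nonempty compact subsets of $X$. For $K,K'\in\K$, define
\[
\sigma_K(\xi):=\max_{x\in K}\Phi(x,\xi),\qquad
e(K,K'):=\max_{\Xi}(\sigma_{K'}-\sigma_K),\qquad
\varrho(K,K'):=\max_{\Xi}|\sigma_{K'}-\sigma_K|.
\]
The marginal functions $\sigma_K$ are continuous, and both $e$ and $\varrho$ satisfy the triangle inequality. The model case is $\Phi(x,\xi)=\ang{\xi,x}$ with $\Xi=\cB$ and $\ka=1$. Then $\varrho=d_H$ on convex sets. No geometric assumptions are imposed on the sets until Section~\ref{S5}.

\subsection{A Reverse Triangle Inequality}

Given a threshold $\tau\ge0$, define the \emph{defect} of three sets by
\[
\Delta_\tau(K_0,K_1,K_2):=[e(K_0,K_1)-\tau]_++[e(K_1,K_2)-\tau]_+-[e(K_0,K_2)-2\tau]_+.
\]
A \emph{$\tau$-witness} of a pair $(K,K')$ is a point $w=(x,\xi,\iota)\in K'\times\Xi\times\{0,1\}$ such that
\[
e(K,K')=\Phi(x,\xi)-\sigma_K(\xi),
\]
and $\iota=1$ if and only if $e(K,K')>\tau$. The $\tau$-witnesses of a pair form a nonempty compact subset of the fixed bounded set $X\times\Xi\times\{0,1\}$.

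\begin{lemma}\label{L3.1}
Let $L_1:=L+4\max|\Phi|$, $\tau\ge0$, and $K_0,K_1,K_2,K_1',K_2'\in\K$. If $w$ is a $\tau$-witness of $(K_0,K_1)$, and $w'$ is a $\tau$-witness of $(K_1',K_2')$, then
\[
\Delta_\tau(K_0,K_1,K_2)\le L_1\|w-w'\|^{1+\ka}+2\varrho(K_1,K_1')+2\varrho(K_2,K_2').
\]
\end{lemma}

\begin{proof}
Write $w=(x,\xi,\iota)$, $w'=(x',\xi',\iota')$ and $\varrho_i:=\varrho(K_i,K_i')$, and denote the defect by $\Delta$. Observe that
\begin{equation}\label{3.1a}
e(K_1,K_2)\le e(K_1',K_2')+\varrho_1+\varrho_2.
\end{equation}
If $\iota\ne\iota'$, then $\|w-w'\|\ge1$, while $\Delta\le4\max|\Phi|$. If $\iota=\iota'=0$, then $\Delta\le\varrho_1+\varrho_2$ by \eqref{3.1a}. Let $\iota=\iota'=1$. By \eqref{3.1a},
\[
\Delta\le e(K_0,K_1)+e(K_1',K_2')-e(K_0,K_2)+\varrho_1+\varrho_2.
\]
Since $x\in K_1$ and $x'\in K_2'$, we have
\begin{align*}
e(K_0,K_1)&=\Phi(x,\xi)-\sigma_{K_0}(\xi),\\
e(K_1',K_2')&=\Phi(x',\xi')-\sigma_{K_1'}(\xi')\le\Phi(x',\xi')-\Phi(x,\xi')+\varrho_1,\\
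e(K_0,K_2)&\ge\sigma_{K_2}(\xi)-\sigma_{K_0}(\xi)\ge\Phi(x',\xi)-\varrho_2-\sigma_{K_0}(\xi).
\end{align*}
The terms $\sigma_{K_0}(\xi)$ cancel, and \eqref{cross} gives $\Delta\le L\|w-w'\|^{1+\ka}+2\varrho_1+2\varrho_2$.
\end{proof}

\subsection{From Counting to Integrability}

Let $Q\subset\R^k$ be a closed cube, and $K:Q\to\K$. A \emph{coordinate path} of $K$ is a family $K_t:=K(p(t))$, $t\in[0,1]$, where $p(t)$ runs with constant velocity, parallel to an edge, from a facet of $Q$ to the opposite one. Both directions are allowed.

Fix a coordinate path, a step $h=2^{-j}$ with $j\ge1$, and numbers $\tau\ge0$ and $a>0$. We call an integer $i\in[0,h^{-1}-2]$ \emph{bad} if
\[
\Delta_\tau(K_{ih},K_{(i+1)h},K_{(i+2)h})>a,
\]
and denote the number of bad integers by $\nu(h,\tau,a)$.

\begin{definition}\label{D3.2}
Let $\be>0$ and $\ga\ge0$. The mapping $K$ is \emph{of type $(\be,\ga)$} if there exist $H>0$ and $A>0$ such that every coordinate path satisfies
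\begin{gather}
\varrho(K_t,K_{t'})\le H|t-t'|^\theta,\label{hol}\\
\nu(h,\tau,a)\le A\,h^{-\ga}\big(h^\theta/a\big)^{\be}a^{\om-1}\label{count}
\end{gather}
for all $t,t'\in[0,1]$, $h=2^{-j}$ with $j\ge1$, $\tau\ge0$ and $a\in]0,2Hh^\theta]$.
\end{definition}

By \eqref{hol}, there are no bad integers when $a>2Hh^\theta$. Hence, \eqref{count} holds for all $a>0$, and $\be$ can be increased at the cost of changing $A$.

\begin{proposition}\label{P3.3}
Let $K$ be of type $(\be,\ga)$, where
\begin{equation}\label{cond}
\ga+(1-\theta)\max\{\be,\om\}<\om,
\end{equation}
and let $r:=1+(\om\theta-\ga)/(1-\theta)$. Then $r>1$, and there is a nonnegative $l\in L^r_w(Q)$ such that
\begin{equation}\label{rate}
\varrho(K(p),K(p'))\le\big(l(p)+l(p')\big)\|p-p'\|
\end{equation}
for all distinct $p,p'\in Q$. If $k=1$, then also $\varrho(K(p),K(p'))\le\big|\int_p^{p'}l(t)\,dt\big|$.
\end{proposition}

\begin{proof}
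Condition \eqref{cond} implies $\ga<\om\theta$, so $r>1$. Increasing $\be$ if necessary, we can assume that $\be>\om$ and $\ga+(1-\theta)\be<\om$. Choose an $\eps>0$ such that
\[
\zeta:=\theta\be-\ga-(1+\eps)(\be-\om)>0.
\]
In the first two steps, we fix a coordinate path. The constants do not depend on it.

\emph{Step 1: dyadic sums.} For $j\ge0$, $h=2^{-j}$ and $\la>0$, set
\[
V_j(\la):=\sum_{i=0}^{2^j-1}\big[e(K_{ih},K_{(i+1)h})-\la h\big]_+.
\]
We claim that
\begin{equation}\label{V}
V_j(2\la)\le C\la^{1-r}\quad\text{for all } j\ge0\text{ and }\la\ge H.
\end{equation}
Let $j\ge1$, $\la'>\la>0$ and $a:=(\la'-\la)h$. For nonnegative numbers $b_0,b_1,b_2$, we have
\[
[b_1-a]_++[b_2-a]_+\le[b_1+b_2-a]_+\le b_0+[(b_1+b_2-b_0)-a]_+.
\]
Take as $b_0$ a term of $V_{j-1}(\la)$, and as $b_1,b_2$ the terms of $V_j(\la)$ corresponding to the two halves of its interval. Then $b_1+b_2-b_0$ is a defect with threshold $\la h$. Summing and using \eqref{count}, we obtain
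\begin{equation}\label{rec}
V_j(\la')-V_{j-1}(\la)\le\int_a^\infty\nu(h,\la h,b)\,db\le C h^{\theta\be-\ga}a^{\om-\be}.
\end{equation}

Now fix a $\la\ge H$. Let $j_0\ge0$ be the largest integer for which $h_0:=2^{-j_0}$ satisfies $Hh_0^\theta\le\la h_0$. Then $h_0\le C\la^{-1/(1-\theta)}$ and, by \eqref{hol}, $V_j(\la)=0$ for $j\le j_0$. Put $\la_i:=\la(2-2^{-\eps i})$ for $i\ge0$. For $i\ge1$, we use \eqref{rec} with $j=j_0+i$ and the pair $\la_{i-1}<\la_i$. In this case,
\[
h=h_02^{-i},\qquad a=(2^\eps-1)\la h_02^{-(1+\eps)i}\ge(2^\eps-1)Hh_0^\theta2^{-(1+\eps)i}.
\]
As $\om-\be<0$, it follows that
\[
V_{j_0+i}(\la_i)-V_{j_0+i-1}(\la_{i-1})\le Ch_0^{\om\theta-\ga}2^{-\zeta i}\le C\la^{1-r}2^{-\zeta i}.
\]
Since $\la_0=\la$, $\la_i\le2\la$, and each $V_j$ is nonincreasing, summation over $i$ proves \eqref{V}.

\emph{Step 2: a density along the path.} Let $\psi_j$ be the step function equal to $[e(K_{ih},K_{(i+1)h})]_+/h$ on $]ih,(i+1)h[$. Then $V_j(\la)=\int_0^1[\psi_j-\la]_+$. By \eqref{V}, $|\{\psi_j>3\la\}|\le C\la^{-r}$ for $\la\ge H$. Thus, the sequence $(\psi_j)$ is bounded in $L^{r'}$ for any $r'\in]1,r[$, and a subsequence converges weakly to a function $\psi^+\ge0$. The convex continuous functional $\psi\mapsto\int_0^1[\psi-2\la]_+$ is weakly lower semicontinuous. Hence, $|\{\psi^+>3\la\}|\le C\la^{-r}$ for $\la\ge H$.

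If $t<t'$ are dyadic, the triangle inequality gives $e(K_t,K_{t'})\le\int_t^{t'}\psi_j$ for all large $j$. Therefore, $e(K_t,K_{t'})\le\int_t^{t'}\psi^+$. By \eqref{hol}, this extends to all $t<t'$. The reversed path provides a function $\psi^-$ which bounds $e(K_{t'},K_t)$ in the same way. Thus,
\begin{equation}\label{line}
\varrho(K_t,K_{t'})\le\int_t^{t'}(\psi^++\psi^-),\qquad |\{\psi^++\psi^->\la\}|\le C\la^{-r}
\end{equation}
for all $t<t'$ and $\la>0$.

\emph{Step 3: the cube.} Let $\Xi_0$ be a countable dense subset of $\Xi$. By \eqref{hol} and \eqref{line}, the functions $u_\xi(p):=\sigma_{K(p)}(\xi)$ are continuous on $Q$ and absolutely continuous on all segments parallel to the axes. Define almost everywhere the measurable function
\[
\psi:=\sum_{i=1}^k\ \sup_{\xi\in\Xi_0}|\partial_iu_\xi|.
\]
By \eqref{line}, the $i$th summand satisfies a weak $L^r$ estimate on every segment parallel to the $i$th axis, with a common constant. By Fubini's theorem, $\psi\in L^r_w(Q)\subset L^1(Q)$. Hence, for $\xi\in\Xi_0$, we have $u_\xi\in W^{1,1}$ and $\|\nabla u_\xi\|\le\psi$ almost everywhere. Applying Lemma~\ref{Haj} and taking the supremum over $\xi\in\Xi_0$, we obtain \eqref{rate} with $l:=C\mathcal M\psi$. The assertion for $k=1$ follows since $l\ge\psi$ almost everywhere.
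\end{proof}

\section{Counting Estimates}\label{S4}

By Lemma~\ref{L3.1}, a defect larger than $a$ forces the witness to move by at least a constant times $a^{1/(1+\ka)}=a^{1-\om}$. This explains the factor $a^{\om-1}$ in \eqref{count}. The other factors account for the oscillation of the data.

\subsection{Finitely Many Smooth Coefficients}

We start with a consequence of the quasi-convex decomposition.

\begin{lemma}\label{L4.1}
For every definable family of subsets of $\R\times\R^{n''}$, there is an $M\ge1$ with the following property. If a member $\Omega$ of the family satisfies
\begin{equation}\label{sep}
(t,y)\in\Omega,\quad(t+1,y')\in\Omega\quad\Longrightarrow\quad\|y-y'\|\ge1,
\end{equation}
then $\Omega$ is a union of at most $M$ sets such that $|t-t'|\le M(1+\|y-y'\|)$ for any two points $(t,y)$ and $(t',y')$ of the same set.
\end{lemma}

\begin{proof}
The sets $\Omega^\eps:=\{(\eps t,y)\mid(t,y)\in\Omega\}$, with $\eps>0$ as an additional parameter, form a definable family. Let $\Lambda$ be given for it by Lemma~\ref{KP}. Take $\eps:=1/(2\Lambda)$, and transfer the decomposition of $\Omega^\eps$ to $\Omega$.

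Let $(t,y)$ and $(t',y')$ belong to the same set, with $t\le t'$. Their images are joined in $\Omega^\eps$ by an arc of length at most $(t'-t)/2+\Lambda\|y-y'\|$. Consider the moments at which the first coordinate of the arc first reaches the values $\eps(t+i)$, $i=0,\ldots,\lfloor t'-t\rfloor$. By \eqref{sep}, the part of the arc between two successive moments has length at least $1$. Hence,
\[
t'-t-1\le(t'-t)/2+\Lambda\|y-y'\|,
\]
and we can take $M:=2\Lambda$.
\end{proof}

\begin{proposition}\label{P4.2}
Let $\Phi$ be definable, $Z\subset\R^q$, and let $S:Z\to\K$ have definable graph and satisfy, with some $H_0>0$,
\begin{equation}\label{holS}
\varrho(S(z),S(z'))\le H_0\|z-z'\|^\theta\quad\text{for all }z,z'\in Z.
\end{equation}
If $c:Q\to Z$ is of class $C^s$ with $s>1$, then $S\circ c$ is of type $(\be,0)$ with $\be:=1/(\theta(s-1))$. If $s>\bar s$, then the conclusions of Proposition~\ref{P3.3} hold for $K:=S\circ c$ with $r=\bar r$.
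\end{proposition}

\begin{proof}
Since $c$ is Lipschitz, \eqref{hol} holds with some $H$. Fix a coordinate path, and write $c(t)$ for $c(p(t))$. By Taylor's formula, there is a $c_0>0$, independent of the path, such that, for every interval $I\subset[0,1]$, some polynomial curve $\pi$ of degree smaller than $s$ satisfies
\begin{equation}\label{tay}
\|c'(t)-\pi'(t)\|\le c_0|I|^{s-1}\quad\text{for all }t\in I.
\end{equation}
Fix $h$, $\tau$ and $a\in]0,2Hh^\theta]$, and define $b_1,b_2>0$ by
\[
4H_0(3b_1)^\theta=a/2,\qquad L_1b_2^{1+\ka}=a/2.
\]

\emph{Step 1: a definable set of bad configurations.} Given a polynomial curve $\pi$ of degree smaller than $s$, let $\Omega$ consist of all points $(t,u/b_1,w/b_2)$, with $t\in\R$ and $u\in\R^q$, for which there exist $z_0,z_1,z_2\in Z$ such that
\begin{itemize}
\item $\|z_j-\pi((t+j)h)-u\|\le b_1$ for $j=0,1,2$;
\item $\Delta_\tau(S(z_0),S(z_1),S(z_2))>a$;
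\item $w$ is a $\tau$-witness of $(S(z_0),S(z_1))$.
\end{itemize}
These sets belong to a single definable family, whose parameters are $h,\tau,a,b_1,b_2$ and the coefficients of $\pi$. Let $M$ be given for this family by Lemma~\ref{L4.1}.

We check that $\Omega$ satisfies \eqref{sep}. Otherwise, it contains points $(t,u/b_1,w/b_2)$ and $(t+1,u'/b_1,w'/b_2)$ with $\|u-u'\|<b_1$ and $\|w-w'\|<b_2$. Let $z_j$ and $z_j'$ be the corresponding points of $Z$. Then $\|z_1-z_0'\|\le3b_1$ and $\|z_2-z_1'\|\le3b_1$. Since $w'$ is a $\tau$-witness of $(S(z_0'),S(z_1'))$, Lemma~\ref{L3.1} and \eqref{holS} yield
\[
\Delta_\tau(S(z_0),S(z_1),S(z_2))\le L_1b_2^{1+\ka}+4H_0(3b_1)^\theta=a,
\]
a contradiction.

\emph{Step 2: counting on short intervals.} Define $\ell>0$ by $2Mc_0h\ell^{s-1}=b_1$. Thus, $\ell$ is a constant multiple of $(a/h^\theta)^\be$. In particular, $\ell\le C$. Let $I\subset[0,1]$ be an interval with $|I|\le\ell$, let $\pi$ satisfy \eqref{tay}, and let $\Omega$ be the corresponding set. For integers $i$ with $ih\in I$, put $u_i:=c(ih)-\pi(ih)$. By \eqref{tay},
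\begin{equation}\label{ui}
\|u_i-u_{i'}\|\le\frac{b_1}{2M}|i-i'|.
\end{equation}
For each bad $i$ with $[ih,(i+2)h]\subset I$, choose a $\tau$-witness $w_i$ of $(K_{ih},K_{(i+1)h})$. Taking $z_j:=c((i+j)h)$ and using \eqref{ui}, we see that $(i,u_i/b_1,w_i/b_2)\in\Omega$. If two such points lie in the same set of the decomposition from Lemma~\ref{L4.1}, then
\[
|i-i'|\le M\Big(1+\frac{|i-i'|}{2M}+\frac{C}{b_2}\Big),
\]
because all witnesses lie in a fixed bounded set. Hence, $|i-i'|\le C(1+1/b_2)$. As $a\le2H$, the number of bad $i$ with $[ih,(i+2)h]\subset I$ is at most $Ca^{\om-1}$.

\emph{Step 3: conclusion.} If $\ell\ge4h$, every interval $[ih,(i+2)h]\subset[0,1]$ lies in one of the intervals $[j\ell/2,j\ell/2+\ell]\cap[0,1]$ with an integer $j\in[0,2/\ell]$. There are at most $C/\ell$ of them, so
\[
\nu(h,\tau,a)\le C\ell^{-1}a^{\om-1}.
\]
If $\ell<4h$, the same estimate follows from $\nu(h,\tau,a)\le1/h<4/\ell$ and $a\le2H$. This is \eqref{count} with $\ga=0$. Finally, for $\ga=0$, condition \eqref{cond} reduces to $(1-\theta)\be<\om$, which is equivalent to $s>\bar s$.
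\end{proof}

\subsection{General Smooth Data}

When $g$ is an arbitrary smooth function of $x$, there is no finite dimensional space of coefficients. We use polynomial approximations of growing degree instead.

\begin{proposition}\label{P4.3}
Let $\Phi$ be semialgebraic, $Q\subset P$, and let $F$ be given by \eqref{F}, where $g$ is of class $C^\infty$ and $\gph\Psi$ is closed and semialgebraic. Suppose that $K(p):=G(p)\cap X\ne\emptyset$ for all $p\in Q$ and, for some $H_0>0$,
\begin{equation}\label{app}
\varrho(K(p),K')\le H_0\eps^\theta
\end{equation}
whenever $p\in Q$, $\eps>0$, $K'\in\K$ and $K(p)\subset K'\subset\{x\mid d(0,F(p,x))\le\eps\}$. Then $K$ is of type $(\be,\theta\be)$ for every $\be>0$. The conclusions of Proposition~\ref{P3.3} hold for $K$ with any $r\in]1,\bar r[$.
\end{proposition}

\begin{proof}
If $x\in K(p')$, then $d(0,F(p,x))\le\|g(p,x)-g(p',x)\|\le C\|p-p'\|$. Applying \eqref{app} to $K':=K(p)\cup K(p')$, we get $e(K(p),K(p'))\le C\|p-p'\|^\theta$. By symmetry, \eqref{hol} holds with some $H$.

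Fix a $j\in\mathbb N$, a coordinate path, and $h$, $\tau$ and $a\in]0,2Hh^\theta]$. By Lemma~\ref{Jac}, there are polynomial mappings $g_D$ with $\|g-g_D\|\le\eps_D:=C_jD^{-j}$ on $Q\times X$. Let $D\ge2$ be the smallest integer with $H_0(2\eps_D)^\theta\le a/12$. Then $D\le Ca^{-1/(j\theta)}$. The sets
\[
\widetilde K_t:=\{x\in X\mid\|g_D(p(t),x)+y\|\le\eps_D\text{ for some }y\in\Psi(x)\}
\]
are compact and contain $K_t$, and their points satisfy $d(0,F(p(t),x))\le2\eps_D$. By \eqref{app}, $\varrho(K_t,\widetilde K_t)\le a/12$. Hence, replacing $K_t$ with $\widetilde K_t$ changes each defect by at most $a/2$.

For $t\in[0,1-h]$, let $w(t)$ be the lexicographically smallest $\tau$-witness of $(\widetilde K_t,\widetilde K_{t+h})$. By Lemma~\ref{L3.1}, every bad integer $i$ satisfies
\begin{equation}\label{jump}
\|w((i+1)h)-w(ih)\|\ge\big(a/(2L_1)\big)^{1-\om}.
\end{equation}

Let $f$ be a coordinate of $w$, and $b\in\R$. The set $\{t\mid f(t)>b\}$ is described by a first order formula with a fixed number of quantifiers and atoms. This formula involves the fixed semialgebraic sets $X$, $\Xi$, $\gph\Phi$ and $\gph\Psi$, and polynomials of degree at most $2D$. The numbers $h,\tau,b,\eps_D$ and the path enter only through coefficients. By Lemma~\ref{QE}, the set has at most $D^{A_0}$ components, where $A_0$ depends only on $X$, $\Xi$, $\Phi$ and $\Psi$. Thus, there are at most $2D^{A_0}$ integers $i$ for which exactly one of the numbers $f(ih)$ and $f((i+1)h)$ exceeds $b$. Integrating with respect to $b$ over a fixed interval containing the range of $f$, and summing over the coordinates, we obtain
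\[
\sum_{i=0}^{1/h-2}\|w((i+1)h)-w(ih)\|\le CD^{A_0}.
\]
Together with \eqref{jump}, this gives $\nu(h,\tau,a)\le Ca^{\om-1-A_0/(j\theta)}$, where $C$ depends on $j$ but not on the path, $h$, $\tau$ or $a$.

Given a $\be>0$, take $j\ge A_0/(\theta\be)$. Then $\nu(h,\tau,a)\le Ca^{\om-1-\be}$, which is \eqref{count} with $\ga=\theta\be$. For $\be\in]0,\om[$, condition \eqref{cond} holds, and $r=1+\theta(\om-\be)/(1-\theta)$ takes all values in $]1,\bar r[$.
\end{proof}

\section{Implicit Multifunctions}\label{S5}

\subsection{Integrable Aubin Rates}

It remains to choose a function $\Phi$ which ignores the solutions far from $\bx$ and detects every displacement of those near $\bx$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Uniform subsmoothness of some order implies that of any smaller order. Since $\bar r$ is continuous in $\ka$, in part (i) we can fix an $r\in[1,\bar r[$ and assume that $\ka$ is rational.

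The sets $G(p)$ are closed. After translating and rescaling $x$ and changing the constants, we can assume that $\bx=0$, and that \eqref{sub} and \eqref{ss} hold in the ball $B_{12}(0)$ for all $p\in P$ near $\bp$, with $R\ge8$. Put $X:=11\cB$, $\Xi:=\cB\times\cB$, and
\[
\Phi(x,(u,v)):=\ang{v,x-u}-R\|x-u\|^{1+\ka}.
\]
This function is definable, and it is semialgebraic when $\ka$ is rational. It satisfies \eqref{cross}, because the gradient of $\|\cdot\|^{1+\ka}$ is $\ka$-H\"older. Let $L_0>0$ be a Lipschitz constant of $\Phi$ with respect to $x\in X$.

Choose a $\rho\in]0,1/3]$ with $R(2\rho)^\ka\le1/2$. By \eqref{sub}, $\al\,d(0,G(p))\le\|g(p,0)-g(\bp,0)\|^\theta$. Thus, there is a cube $Q$ as in Definition~\ref{D2} such that, for all $p\in Q$, inequalities \eqref{sub} and \eqref{ss} hold in $B_{12}(0)$, and $G(p)\cap\rho\cB\ne\emptyset$. Set $K(p):=G(p)\cap X$.

\emph{Step 1: localization.} Let a closed set $\Omega\subset\R^n$ and a set $K'\in\K$ both meet $\cB$. We claim that
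\begin{equation}\label{loc}
e(\Omega\cap X,K')\le L_0\max_{x\in K'}d(x,\Omega).
\end{equation}
For any $\xi\in\Xi$, we have $\sigma_{K'}(\xi)\ge-2-2^{1+\ka}R$. If $x\in X$ and $\|x\|\ge5$, then
\[
\Phi(x,\xi)\le12-4^{1+\ka}R<-2-2^{1+\ka}R.
\]
Hence, a maximizer $x$ of $\Phi(\cdot,\xi)$ over $K'$ satisfies $\|x\|<5$. A point $x'\in\Omega$ nearest to $x$ satisfies $\|x-x'\|\le6$, and so belongs to $X$. Therefore,
\[
\sigma_{K'}(\xi)-\sigma_{\Omega\cap X}(\xi)\le\Phi(x,\xi)-\Phi(x',\xi)\le L_0\,d(x,\Omega),
\]
which proves \eqref{loc}.

\emph{Step 2: detecting displacements.} We claim that
\begin{equation}\label{det}
d(x,G(p))\le2\varrho(K(p),K(p'))
\end{equation}
for all $p,p'\in Q$ and $x\in G(p')\cap B_\rho(0)$. Suppose $b:=d(x,G(p))>0$, and let $u\in G(p)$ be a point nearest to $x$. Then $b\le2\rho$, $\|u\|\le3\rho\le1$, and $v:=(x-u)/b$ is a unit Fr\'echet normal to $G(p)$ at $u$. By \eqref{ss}, $\sigma_{K(p)}(u,v)=0$. On the other hand,
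\[
\sigma_{K(p')}(u,v)\ge\Phi(x,(u,v))=b-Rb^{1+\ka}\ge b/2.
\]
This proves \eqref{det}. All assertions of the theorem now follow once we establish the conclusions of Proposition~\ref{P3.3} for $K$ with the appropriate exponents.

\emph{Step 3: part {\rm(i)}.} Let $p$, $\eps$ and $K'$ be as in \eqref{app}. Since $K(p)\subset K'$, it follows from \eqref{loc} and \eqref{sub} that
\[
\varrho(K(p),K')=e(K(p),K')\le L_0\al^{-1}\eps^\theta.
\]
Proposition~\ref{P4.3}, used with an exponent $r'\in]r,\bar r[$, gives a rate in $L^{r'}_w(Q)\subset L^r(Q)$.

\emph{Step 4: part {\rm(ii)}.} Put $G_0(z):=\{x\mid0\in g_0(z,x)+\Psi(x)\}$, and fix a closed ball containing $c(Q)$. Let $Z$ be the set of all $z$ in this ball such that $G_0(z)\cap\cB\ne\emptyset$ and
\[
\al\,d(x,G_0(z))\le d(0,g_0(z,x)+\Psi(x))^\theta\quad\text{for all }x\in X.
\]
The set $Z$ is definable. It contains $c(Q)$, because the constants in \eqref{sub} do not depend on $p$. Set $S(z):=G_0(z)\cap X$ for $z\in Z$. If $z,z'\in Z$ and $x\in S(z')$, then
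\[
\al\,d(x,G_0(z))\le\|g_0(z,x)-g_0(z',x)\|^\theta\le C\|z-z'\|^\theta.
\]
By \eqref{loc} and symmetry, $S$ satisfies \eqref{holS}. Proposition~\ref{P4.2} applied to $K=S\circ c$ completes the proof.
\end{proof}

\subsection{Sharpness}

The next two examples prove Theorem~\ref{T2}. In both of them, $P:=[-1,1]$, $\bp:=0$ and $\bx:=0$. In the first one, a shallow dent travels along the boundary of the solution set.

\begin{example}[Theorem~\ref{T2}(i) and (ii)]\label{E1}
Let $\theta$ and $\ka$ be rational. For a rational $\eps\in]0,1[$, put
\[
b:=\frac{(1-\eps)\theta}{1+\ka-\theta},\qquad
\mu:=b\ka+\eps=\frac{1-\eps}{\bar s}+\eps=1-\frac{1-\eps}{\bar r}.
\]
We take $\eps$ so small that $\eps\le b$. Define $\phi(a,t):=a^{\ka-1}[a^2-t^2]_+$ for $a>0$, $\phi(0,t):=0$, and
\[
f_z(t):=t^2+\phi\big(|z|^b,t-|z|^\eps\big),\qquad S(z):=\epi f_z\subset\R^2,\qquad z\in[-1,1].
\]
The graph of $S$ is closed and semialgebraic. Given a $C^1$ function $c:P\to[-1,1]$ with $c(0)=0$, let $g(p,x):=(c(p),x)$ and $\Psi(x):=-\gph S$. Then $G=S\circ c$.

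\emph{Subsmoothness.} If $\ka=1$, then $f_z$ is the maximum of $t^2$ and an affine function, so $S(z)$ is convex. In general, for $a>0$, the function $\phi(a,\cdot)$ has Lipschitz constant $2a^\ka$, and $\phi(a,t)+a^{\ka-1}t^2$ is convex in $t$. Hence, each Fr\'echet subgradient $t^*$ of $\phi(a,\cdot)$ at $t$ satisfies
\[
\phi(a,t+h)-\phi(a,t)-t^*h\ge-\min\{a^{\ka-1}h^2,4a^\ka|h|\}\ge-4|h|^{1+\ka}.
\]
The same lower bound holds for $f_z$. The nonzero Fr\'echet normals to $\epi f_z$ are positive multiples of the vectors $(t^*,-1)$, where $t^*$ is a Fr\'echet subgradient of $f_z$. Thus, \eqref{ss} holds with $R=4$.

\emph{Subregularity.} We have $0\le\phi(a,t)\le a^{1+\ka}$. For $|t|<a$, we also have $0\le\partial_a\phi\le2a^\ka$ and $|\partial_t\phi|\le2a^\ka$. Since $\eps\le b$, it follows that $|\partial_zf_z(t)|\le Cz^{\mu-1}$ for almost all $z\in]0,1]$. Therefore, for $0\le z'<z\le1$, the quantity $\sup|f_z-f_{z'}|$ is bounded both by $z^{b(1+\ka)}$ and by $C(z^\mu-z'^\mu)\le Cz^{\mu-1}(z-z')$. Take the geometric mean of these bounds with weights $1-\theta$ and $\theta$. As
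\[
b(1+\ka)(1-\theta)+(\mu-1)\theta=0,
\]
we obtain $d_H(S(z),S(z'))\le C|z-z'|^\theta$. This extends to all $z,z'\in[-1,1]$, because $S(-z)=S(z)$. Using a point of $\gph S$ nearest to $(c(p),x)$, we get
\[
d(x,G(p))\le d(0,F(p,x))+C\,d(0,F(p,x))^\theta.
\]
The residual $d(0,F(p,x))$ is bounded near $(0,0)$, so $F$ is uniformly subregular of order $\theta$.

\emph{A lower bound for the rate.} If $z>0$ and $t=z^\eps+z^b/2$, then $\partial_zf_z(t)\ge\eps z^{\mu-1}$. Let $l$ be an integrable Aubin rate. Let $p$ be a Lebesgue point of $l$ close to $0$ with $z:=c(p)>0$, and let $t$ be as above. For $p'$ near $p$, the points $(t,f_{c(p)}(t))\in G(p)$ and $(t,f_{c(p')}(t))\in G(p')$ lie in $B_\rho(0)$. The functions $f_z$ have a common Lipschitz constant near $0$. Hence, the distance from the lower of the two points to the epigraph containing the upper one on its boundary is at least $|f_{c(p)}(t)-f_{c(p')}(t)|/C$. We use \eqref{aub}, interchanging $p$ and $p'$ if necessary, and let $p'\to p$ along a sequence with $l(p')\to l(p)$. This gives
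\begin{equation}\label{low}
l(p)\ge C^{-1}c(p)^{\mu-1}|c'(p)|
\end{equation}
for almost all $p$ near $0$ with $c(p)>0$.

To prove (i), take $c(p):=p$, and $\eps$ so small that $(1-\eps)r\ge\bar r$. By \eqref{low}, $l(p)\ge C^{-1}p^{-(1-\eps)/\bar r}$ for almost all small $p>0$. Thus, $l\notin L^r$.

To prove (ii), take $\eps$ so small that $s\mu<1$. Split $]0,1]$ into consecutive intervals $I_j=]p_j,p_j+\ell_j]$ accumulating at $0$, with $\ell_j$ proportional to $j^{-1/(s\mu)}$. Let $\chi\ge0$ be a $C^\infty$ function with support in $]0,1[$ and maximum $1$. Set $c(p):=\ell_j^s\chi((p-p_j)/\ell_j)$ on $I_j$, and $c(p):=0$ for $p\le0$. Then $c$ is of class $C^s$. By \eqref{low}, $\int_{I_j}l\ge C^{-1}\ell_j^{s\mu}\ge1/(Cj)$ for all large $j$. This contradicts the integrability of $l$.
\end{example}

A dent is flat when it is small, and this limits its effect on the rate. A small hole has no such property.

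\begin{example}[Theorem~\ref{T2}(iii)]\label{E2}
For $i\in\mathbb N$, put $x_i:=3\cdot2^{-i-1}$ and $\zeta_i(p):=x_i+2^{-i-3}\sin(4^ip)$. Choose $C^\infty$ functions $\chi_i:\R\to[0,1]$ with support in $]2^{-i},2^{1-i}[$ such that $\chi_i(x)=1$ if $|x-x_i|\le2^{-i-2}$. Choose $\eps_i\in]0,2^{-i-3}]$ so small that the mapping $(p,x)\mapsto\eps_i\chi_i(x)(x-\zeta_i(p),1)$ has $C^i$ norm at most $2^{-i}$. Put $a_i:=\exp(-1/\eps_i)\le\eps_i$, and
\[
g(p,x):=\sum_{i=1}^\infty\eps_i\chi_i(x)\big(x-\zeta_i(p),a_i\big),\qquad
\Psi(x):=-\{y\in\R^2\mid y_2\le|y_1|\}.
\]
Then $g$ is of class $C^\infty$, and $G(p)$ is the complement in $\R$ of the union of the intervals $J_i(p):=]\zeta_i(p)-a_i,\zeta_i(p)+a_i[$. If $x\in J_i(p)$, then $\chi_i(x)=1$, $d(x,G(p))\le a_i$, and $d(0,F(p,x))=\eps_id(x,G(p))/\sqrt2$. Hence,
\[
d(x,G(p))\le a_i^{1-\theta}\big(\sqrt2/\eps_i\big)^\theta\,d(0,F(p,x))^\theta.
\]
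For every $\theta\in]0,1[$, the coefficient is bounded in $i$. Thus, $F$ is uniformly subregular of order $\theta$.

Let $l$ be an Aubin rate, $\la>0$, and $E:=\{p\in Q\mid l(p)\le\la\}$. Fix an $i$ with $2^{1-i}<\rho$, and let $p$ be a nonisolated point of $E$. For $p'$ close to $p$, one of the endpoints of $J_i(p')$ is a point of $G(p')$ at distance $|\zeta_i(p)-\zeta_i(p')|$ from $G(p)$. Letting $p'\to p$ in $E$, we deduce from \eqref{aub} that $|\zeta_i'(p)|\le2\la$, i.e., $|\cos(4^ip)|\le2^{4-i}\la$. The points of $P$ satisfying this inequality form a set of measure at most $C2^{-i}\la$, and $E$ has at most countably many isolated points. Letting $i\to\infty$, we get $|E|=0$. Since $\la$ is arbitrary, $l=+\infty$ almost everywhere.
\end{example}

\begin{remark}
The examples do not settle the limiting cases. We do not know whether the rate in Theorem~\ref{T1} can always be taken in $L^{\bar r}$ (or, in part (i), in $L^{\bar r}_w$), nor whether part (ii) holds for $s=\bar s$.
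\end{remark}

\subsection{Convex Problems without Regularity Assumptions}

For semialgebraic problems with compact convex solution sets, continuity with respect to the data is enough, and the estimate is global.

\begin{corollary}\label{C1}
Let $Z\subset\R^q$ be compact, and let $S:Z\rightrightarrows\R^n$ have semialgebraic graph and nonempty compact convex values, and be continuous with respect to $d_H$. Then $S$ is H\"older continuous with some exponent $\theta\in]0,1[$. For any such $\theta$ and any $c:P\to Z$ of class $C^s$ with $s>2/\theta-1$, the mapping $G:=S\circ c$ satisfies
\begin{equation}\label{glob}
d_H(G(p),G(p'))\le\big(l(p)+l(p')\big)\|p-p'\|
\end{equation}
for all distinct $p,p'\in P$, with some $l\in L^{r}_w(P)$, where $r=(2-\theta)/(2-2\theta)$. If $k=1$, then also
\begin{equation}\label{ac}
d_H(G(p),G(p'))\le\Big|\int_p^{p'}l(t)\,dt\Big|.
\end{equation}
\end{corollary}

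\begin{proof}
The function $(z,z')\mapsto d_H(S(z),S(z'))$ is continuous and semialgebraic on the compact set $Z\times Z$, and vanishes on the diagonal. The H\"older estimate follows from the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BocCosRoy98}. Now apply Proposition~\ref{P4.2} with $\Phi(x,\xi):=\ang{\xi,x}$, $\Xi:=\cB$, $\ka:=1$, and a ball $X$ containing all values of $S$.
\end{proof}

For convex polynomial programs with perturbed right-hand sides, the continuity is automatic. This is known (cf.\ \cite{BanGudKlaKumTam83}), and we include the short argument.

\begin{corollary}\label{C2}
Let $f_0,\ldots,f_q$ be convex polynomials on $\R^n$, and let $c:P\to\R^q$ be of class $C^\infty$. Suppose that, for every $p\in P$, the problem
\[
\text{minimize }f_0(x)\quad\text{subject to}\quad f_i(x)\le c_i(p),\quad i=1,\ldots,q,
\]
has a nonempty bounded feasible set. Let $G$ be either its feasible set mapping or its optimal set mapping. Then \eqref{glob} holds with some $r>1$ and $l\in L^r(P)$. If $k=1$, then \eqref{ac} holds too. In particular, $G$ is then absolutely continuous and has finite length with respect to $d_H$.
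\end{corollary}

\begin{proof}
Put $S(z):=\{x\mid f_i(x)\le z_i,\ i=1,\ldots,q\}$. Choose a $b>0$ with $c(P)\subset[-b,b]^q$, and let $Z:=\{z\in[-b,b]^q\mid S(z)\ne\emptyset\}$. All nonempty sets $S(z)$ have the same recession cone. Hence, $S(b,\ldots,b)$ is compact, and it contains $S(z)$ for all $z\in Z$. It follows that $Z$ is compact and $S$ is upper semicontinuous on $Z$.

To prove lower semicontinuity, let $z^j\to z$ in $Z$, and let $x$ be a relative interior point of $S(z)$. Passing to a subsequence, we find $x^j\in S(z^j)$ converging to some $x'\in S(z)$. If $f_i(x)=z_i$, then $f_i$ attains its maximum over $S(z)$ at a relative interior point, and so is constant on $S(z)$. Being a polynomial, it is constant on $x+\R(x-x')$. Being convex, it is then invariant under translation by $x-x'$. Thus, $x^j+x-x'$ satisfies the $i$th constraint of $S(z^j)$. These points converge to $x$, so they satisfy also the constraints with $f_i(x)<z_i$ for large $j$. The argument applies to any subsequence, and therefore $d(x,S(z^j))\to0$. Since relative interior points are dense in $S(z)$, the mapping $S$ is continuous on $Z$.

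Consequently, the optimal value $\varphi(z)$ is continuous on $Z$. The optimal set is obtained by adding the constraint $f_0(x)\le\varphi(z)$, and the same argument shows that it depends continuously on $z$. Both mappings are semialgebraic, and Corollary~\ref{C1} applies.
\end{proof}

\begin{remark}
Estimate \eqref{ac} is the assumption of Moreau's existence theorem for the sweeping process with closed convex sets \cite{Mor77}. Thus, in the setting of either corollary with $P=[0,1]$, the problem
\[
-\dot x(t)\in N_{G(t)}(x(t))\quad\text{for almost all }t,\qquad x(0)=x_0\in G(0),
\]
has a unique absolutely continuous solution, and $\|\dot x\|\le l$ almost everywhere. Here $N$ is the normal cone of convex analysis. The sets $G(t)$ can have empty interior and change their dimension, and the dependence on time need not be definable as it is in \cite{DanDru17}.
\end{remark}

\begin{thebibliography}{99}

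\bibitem{AusDanThi05}
D.~Aussel, A.~Daniilidis, and L.~Thibault, Subsmooth sets: functional characterizations and related concepts, \emph{Trans. Amer. Math. Soc.} 357 (2005), 1275--1301.

\bibitem{BagBosLev02}
T.~Bagby, L.~Bos, and N.~Levenberg, Multivariate simultaneous approximation, \emph{Constr. Approx.} 18 (2002), 569--577.

\bibitem{BanGudKlaKumTam83}
B.~Bank, J.~Guddat, D.~Klatte, B.~Kummer, and K.~Tammer, \emph{Non-Linear Parametric Optimization}, Birkh\"auser, Basel, 1983.

\bibitem{BasPolRoy06}
S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd edition, Springer, Berlin, 2006.

\bibitem{BocCosRoy98}
J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BojHaj93}
B.~Bojarski and P.~Haj{\l}asz, Pointwise inequalities for Sobolev functions and some applications, \emph{Studia Math.} 106 (1993), 77--92.

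\bibitem{ChuKim16}
T.~D.~Chuong and D.~S.~Kim, H\"older-like property and metric regularity of a positive-order for implicit multifunctions, \emph{Math. Oper. Res.} 41 (2016), 596--611.

\bibitem{CuoKru21}
N.~D.~Cuong and A.~Y.~Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, \emph{J. Nonsmooth Anal. Optim.} 2 (2021), 6599.

\bibitem{DanDru17}
A.~Daniilidis and D.~Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017), 2201--2223.

\bibitem{GfrMor17}
H.~Gfrerer and B.~S.~Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, \emph{SIAM J. Optim.} 27 (2017), 438--465.

\bibitem{GfrOut16}
H.~Gfrerer and J.~V.~Outrata, On Lipschitzian properties of implicit multifunctions, \emph{SIAM J. Optim.} 26 (2016), 2160--2189.

\bibitem{GhiGob13}
M.~Ghisi and M.~Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 12 (2013), 1001--1021.

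\bibitem{Haj96}
P.~Haj{\l}asz, Sobolev spaces on an arbitrary metric space, \emph{Potential Anal.} 5 (1996), 403--415.

\bibitem{Iof07}
A.~D.~Ioffe, A Sard theorem for tame set-valued mappings, \emph{J. Math. Anal. Appl.} 335 (2007), 882--901.

\bibitem{Iof17}
A.~D.~Ioffe, Implicit functions: a metric theory, \emph{Set-Valued Var. Anal.} 25 (2017), 679--699.

\bibitem{Kur98}
K.~Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{KurPar06}
K.~Kurdyka and A.~Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, in \emph{Singularity Theory and Its Applications}, Adv. Stud. Pure Math. 43, Math. Soc. Japan, Tokyo, 2006, 137--177.

\bibitem{Mor77}
J.~J.~Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations} 26 (1977), 347--374.

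\bibitem{ParRai18}
A.~Parusi\'nski and A.~Rainer, Optimal Sobolev regularity of roots of polynomials, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} (4) 51 (2018), 1343--1387.

\bibitem{ParRai23}
A.~Parusi\'nski and A.~Rainer, Perturbation theory of polynomials and linear operators, arXiv:2308.01299.

\bibitem{PolRocThi00}
R.~A.~Poliquin, R.~T.~Rockafellar, and L.~Thibault, Local differentiability of distance functions, \emph{Trans. Amer. Math. Soc.} 352 (2000), 5231--5249.

\bibitem{Rob76}
S.~M.~Robinson, Stability theory for systems of inequalities. II. Differentiable nonlinear systems, \emph{SIAM J. Numer. Anal.} 13 (1976), 497--513.

\bibitem{WanHu26}
Y.~Wang and S.~Hu, Upper H\"olderian with explicit exponent of solution mapping with applications to ball constrained least squares problems, arXiv:2608.22436.

\bibitem{Wil96}
A.~J.~Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

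\bibitem{Yom83}
Y.~Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983), 495--515.

\end{thebibliography}

\end{document}
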